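# Size versus Tightness of Changeover Formulations for Discrete-Time Scheduling Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-dependent changeover times can be enforced in discrete-time scheduling models without additional variables. We ask how many constraints are needed to do so with a given tightness. We consider a unit on which tasks may be repeated, with changeover times that satisfy the strict triangle inequality and a horizon longer than any task plus changeover. The data stay fixed while the number of periods, $T$, grows. Let $r$ be the tropical rank of the changeover matrix; it equals the number of tasks when all changeovers between different tasks take time. We prove that the smallest formulation with worst-case integrality gap at most $\rho$ has $\Theta(T^k)$ constraints, where $k$ is the least nonnegative integer with $2r/(r+k)\le\rho$. Thus a number of constraints independent of the time step gives gap 2, each further power of $T$ improves the gap by one step, and the convex hull has $\Theta(T^r)$ facets. The lower bounds hold for arbitrary linear inequalities. For short changeovers and full rank, we give closed-form constraints that attain every step below 2. We also determine the size needed for a small additive gap when profits vary slowly in time.

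**Keywords:** Scheduling; integer programming; formulation size; integrality gap; tropical rank.

## 1. Introduction

A discrete-time scheduling model splits the horizon into $T$ equal periods and has one binary variable for each task and starting time. Processing and changeover times are rounded to whole periods, so an accurate model needs a large $T$. A changeover that only keeps a unit idle can be enforced through constraints on the starting variables alone (Kondili et al., 1993; Shah et al., 1993; Wolsey, 1997).

Velez et al. (2017) added five formulations of this kind. They classified constraints by whether they are written for one time point or for a pair, compared the linear programming (LP) relaxations by inclusion, and proved that one family, (SIIT), defines facets. In their experiments the tightest formulations were not the fastest, which they attributed to size. Their classification suggests a question that, to our knowledge, has not been asked. What can be gained by writing constraints for $k$ time points, and can any other constraints do better at the same size?

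Polyhedral studies of discrete-time models include Sousa and Wolsey (1992) and van den Akker et al. (1999) for problems without changeovers, and Avella et al. (2017) for sequence-dependent separation times. These works give families of valid inequalities. Boland et al. (2016) reduce model size by replacing periods with longer buckets, which changes the variables. Lower bounds on the number of constraints in a fixed set of variables have been proved for other problems, for exact integer formulations by Kaibel and Weltge (2015) and for approximations of knapsack polytopes by Faenza and Sanità (2015).

We answer the question for the set whose facets Velez et al. study, in which tasks may be repeated. We assume the strict triangle inequality and a horizon longer than any task plus changeover. As $T$ grows, the answer depends on the data only through one integer $r$, the tropical rank of the changeover matrix. The best worst-case gap available with $O(T^k)$ constraints is

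$$\frac{2r}{r+k},\qquad k=0,1,\dots,r,$$

and, for $k<r$, every fixed smaller gap requires $\Omega(T^{k+1})$ constraints.

Section 2 defines the model. Section 3 constructs the formulations. Section 4 proves that their size is of optimal order, compares them with earlier formulations, and treats slowly varying profits. Section 5 discusses the scope of the results. Two longer proofs are in the appendices. Throughout, $h,i,j$ denote tasks, bars mark unrounded data, and $x^+=\max\{x,0\}$.

## 2. Background

### 2.1. Single Unit

There are $n$ tasks, with real processing times $\bar\tau_i>0$ and changeover times $\bar\sigma_{ij}\ge0$. The horizon $\eta$ is divided into $T$ periods of length $\delta=\eta/T$. The model uses

$$\tau_i=\lceil\bar\tau_i/\delta\rceil,\qquad \sigma_{ij}=\lceil\bar\sigma_{ij}/\delta\rceil,\qquad d_{ij}=\tau_i+\sigma_{ij}.$$

A *run* $(i,t)$ is an execution of task $i$ starting at the integer time $t$. Each run with $1\le t\le T$ has a binary variable $X_{it}$. Runs without a variable are omitted from all constraints. We write

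$$(i,t)\prec(j,t')\quad\text{if}\quad t'\ge t+d_{ij}.$$

Two distinct runs *conflict* if neither precedes the other. A *schedule* is a set of runs without conflicts, and a *clique* is a set of pairwise conflicting runs. Let $H\subseteq\{0,1\}^{nT}$ be the set of incidence vectors of schedules, and let $P=\operatorname{conv}(H)$.

### 2.2. Assumptions

**Assumption 1.** $\bar\sigma_{ii}=0$ for all $i$.

**Assumption 2.** $\bar\sigma_{hj}<\bar\sigma_{hi}+\bar\tau_i+\bar\sigma_{ij}$ for all $h,i,j$.

**Assumption 3.** $\eta>\bar d_{ij}$ for all $i,j$, where $\bar d_{ij}=\bar\tau_i+\bar\sigma_{ij}$.

The first two are also made by Velez et al. We do not need their assumption that changeovers are shorter than processing times.

Asymptotic statements refer to $T\to\infty$, and their constants may depend on the unrounded data. Define

$$\kappa=\min_{h,i,j}\,(d_{hi}+d_{ij}-d_{hj}),\qquad D=\max_{i,j}d_{ij}.$$

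Taking $h=i=j$ shows that $\kappa\le\tau_i\le d_{ij}\le D$. By Assumption 2, both $\kappa$ and $D$ are $\Theta(T)$. We take $T$ large enough that $\kappa\ge2$. In particular, $\prec$ is a strict partial order, whose chains are the schedules and whose antichains are the cliques.

### 2.3. Size, Gap and Rank

A *formulation* is a finite system of linear inequalities in $X$ whose binary solutions are exactly $H$. Its *size* is the number of inequalities, not counting the bounds $0\le X\le1$. Let $Q$ be its LP relaxation. Its *gap* is the least $\rho$ with $Q\subseteq\rho P$. Equivalently, the gap is the least $\rho$ such that

$$\max_{X\in Q}\pi X\le\rho\max_{X\in H}\pi X$$

for all profit vectors $\pi=(\pi_{it})$. This is the packing version of the worst-case comparison of Goemans (1995).

The *tropical rank* $r$ of $(\bar\sigma_{ij})$ is the largest order of a square submatrix whose minimum-cost assignment problem has a unique solution (Develin et al., 2005). Three common cases follow directly from the definition.

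1. Without changeovers, $r=1$.
2. If $\bar\sigma_{ij}>0$ for all $i\ne j$, then $r=n$.
3. If changeover times depend only on task families, and are zero within a family and positive between families, then $r$ is the number of families.

## 3. Proposed Formulations

### 3.1. Constraints (WIN)

A *profile* is a pair $(a,b)\in\mathbb Z^n\times\mathbb Z^n$ such that

$$b_j\le a_i+d_{ij}\qquad\forall i,j,\tag{1}$$

and every $a_i$ and every $b_j$ occurs in an inequality of (1) that holds with equality. The profile gives task $i$ the window $a_i<t\le b_i$. Let $C(a,b)$ be the set of runs in these windows. The *window constraint* of the profile is

$$\sum_i\sum_{t=a_i+1}^{b_i}X_{it}\le1.\tag{WIN}$$

The choice $a_i=t-\tau_i$, $b_i=t$ gives the usual capacity constraint at time $t$.

Given a nonempty set $S$ of tasks and integers $y_h$ for $h\in S$, define the *forward completion* and the *backward completion* by

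$$b_j=\min_{h\in S}(y_h+d_{hj}),\qquad a_i=\max_j(b_j-d_{ij}),\tag{2}$$

$$a_i=\max_{h\in S}(y_h-d_{ih}),\qquad b_j=\min_i(a_i+d_{ij}).\tag{3}$$

In (2), the definition of $a$ ensures (1), an equality for each $a_i$, and $a_h\le y_h$ for $h\in S$. If $h$ attains the minimum defining $b_j$, then $b_j\ge a_h+d_{hj}$, so $b_j$ also occurs in an equality. Hence (2) is a profile. Symmetrically, (3) is a profile with $b_h\ge y_h$ for $h\in S$.

We use the following classical fact. For a finite partial order, the convex hull of the incidence vectors of chains is described by nonnegativity and the inequalities $\sum_{v\in C}x_v\le1$ for antichains $C$. Indeed, the incomparability graph is perfect (Dilworth, 1950), so its clique inequalities describe its stable set polytope (Chvátal, 1975).

**Lemma 1:**

(a) In every profile, $b_i-a_i\ge\kappa$ for all $i$, and any two coordinates differ by at most $D$.

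(b) Every set $C(a,b)$ is a clique, and every clique is contained in such a set.

(c) $P$ is described by $X\ge0$ and constraints (WIN).

**Proof:** (a) Choose $h,j$ with $b_i=a_h+d_{hi}$ and $b_j=a_i+d_{ij}$. Since $b_j\le a_h+d_{hj}$, we get $b_i-a_i\ge d_{hi}+d_{ij}-d_{hj}\ge\kappa$. Moreover, $a_j<b_j\le\min_ia_i+D$ for all $j$.

(b) If $(i,t),(j,t')\in C(a,b)$, then $t'-t\le b_j-a_i-1<d_{ij}$. Conversely, let $C$ be a nonempty clique and $S$ the set of its tasks. Let $y_h+1$ be the earliest start of task $h$ in $C$. Every $(j,t')\in C$ satisfies $t'\le y_h+d_{hj}$ for all $h\in S$. The forward completion therefore has $a_j\le y_j<t'\le b_j$.

(c) This follows from (b) and the classical fact. ■

Call a profile *relevant* if its constraint contains a variable. By Lemma 1(a), its coordinates lie in $[1-D,T+D]$.

The *equality graph* of a profile is bipartite. It has a node for each $a_i$, a node for each $b_j$, and an edge for each equality in (1). It has no isolated nodes. Once this graph is fixed, one coordinate determines all others in its connected component.

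Profiles correspond to integer points of a tropical polytope in the sense of Develin and Sturmfels (2004). Lemma 2, and Lemma 3 below, adapt to rounded data the two halves of the proof of the dimension theorem in Develin et al. (2005, Theorem 4.2).

**Lemma 2:** Every equality graph has at most $r$ components.

**Proof:** Choose an edge joining $a_{i_c}$ and $b_{j_c}$ in each component $c$, and set

$$e_{ij}=a_i+\tau_i+\bar\sigma_{ij}/\delta-b_j.$$

We have $\sigma_{ij}-1<\bar\sigma_{ij}/\delta\le\sigma_{ij}$, and the slacks in (1) are integers. Hence $e_{i_cj_c}\le0$, while $e_{i_cj_{c'}}>0$ for $c\ne c'$. So the diagonal is the unique minimum-cost assignment of $(e_{i_cj_{c'}})$. Adding row and column constants and scaling by $\delta$ do not change the optimal assignments. The same therefore holds for $(\bar\sigma_{i_cj_{c'}})$. ■

### 3.2. Constraints (AGG)

We first show that a correct formulation need not grow with $T$. The construction aggregates conflicts in the sense of Chvátal and Hammer (1977). It uses time blocks similar to the buckets of Boland et al. (2016), but keeps the original variables.

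Partition $\{1,\dots,T\}$ into $\lceil T/\kappa\rceil$ blocks of at most $\kappa$ consecutive points, and let $M=2D\lceil2D/\kappa\rceil$. For each task $i$ and each block $B$ with last point $e$, write

$$\sum_{\substack{(j,t')\notin\{i\}\times B\\ t'\ge\min B}}(e+d_{ij}-t')^+X_{jt'}\ \le\ \sum_{t\in B}(e-t)X_{it}+M\Big(1-\sum_{t\in B}X_{it}\Big).\tag{AGG}$$

**Proposition 1:** Constraints (AGG) are a formulation of size $n\lceil T/\kappa\rceil=O(1)$.

**Proof:** A schedule has at most one run in $\{i\}\times B$, since $\kappa\le\tau_i$. Suppose it has none. The positive coefficients on the left are less than $2D$ and occur within $2D$ consecutive time points. Runs of a schedule start at least $\kappa$ apart, so the left side is at most $M$.

Suppose instead that the schedule contains $(i,t)$ with $t\in B$. The right side is then $e-t$. No run starting at or after $\min B$ precedes $(i,t)$. The next run $(j,t')$ has $t'\ge t+d_{ij}$, so its coefficient is at most $e-t$. Any later run $(h,t'')$ has

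$$t''\ge t+d_{ij}+d_{jh}\ge t+\kappa+d_{ih}>e+d_{ih},$$

so its coefficient is zero. Thus (AGG) is valid.

Conversely, let a binary vector select distinct runs $(i,t)$ and $(j,t')$ with $t\le t'<t+d_{ij}$. Let $B$ be the block containing $t$. If $q\ge2$ runs of $\{i\}\times B$ are selected, the right side is at most $q(\kappa-1)-(q-1)M$, which is negative because $M\ge2\kappa$. Otherwise the right side is $e-t$, and the left side is at least $e+d_{ij}-t'>e-t$. ■

### 3.3. Constraints (EX$k$)

Fix $k\in\{0,\dots,r\}$. The idea is to record only $k$ coordinates of a profile and to move the others as far as possible, once forward and once backward. This resembles taking the largest and smallest extensions of a Lipschitz function (McShane, 1934).

Put two profiles in the same *class* if they have the same equality graph and the same values $\lfloor a_i/\kappa\rfloor$ for all $i$. At most $2^{n^2}((T+2D)/\kappa+2)^n=O(1)$ classes contain a relevant profile, and we use only these.

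Each class is finite. It is closed under coordinatewise maximum and minimum, because these operations preserve the values $\lfloor a_i/\kappa\rfloor$, the equalities $b_j=a_i+d_{ij}$, and the inequalities $b_j\le a_i+d_{ij}-1$.

Consider a class whose graph has $q$ components, and let $k'=\min\{k,q\}$. Choose a set $K$ of $k'$ components, and fix the coordinates in these components at values that occur in the class. There are at most $\kappa^{k'}$ ways to fix them. Among the profiles of the class with these values, there is a largest and a smallest. Constraints (EX$k$) are the window constraints of these two profiles, taken over all classes and all choices.

**Proposition 2:** Constraints (EX$k$) and (AGG) together are a formulation of size $O(T^k)$ with gap at most $2r/(r+k)$.

**Proof:** Each class contributes at most $2\binom q{k'}\kappa^{k'}$ constraints, which gives the size. The system is a formulation by Lemma 1 and Proposition 1.

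Fix a relevant profile $(a,b)$. For each $K$, let $(a^{K+},b^{K+})$ and $(a^{K-},b^{K-})$ be the largest and smallest profiles of its class that agree with it on $K$. Then

$$(a^{K-},b^{K-})\le(a,b)\le(a^{K+},b^{K+}).$$

Consider a run $(i,t)\in C(a,b)$, and let $m=\kappa\lfloor a_i/\kappa\rfloor+\kappa$. By Lemma 1(a), every profile $(a',b')$ of the class has $a'_i<m\le b'_i$. There are two cases.

1. If $t\ge m$, then $a_i^{K+}<t\le b_i^{K+}$ for every $K$. The run also lies in $C(a^{K-},b^{K-})$ whenever the component of $b_i$ is in $K$.
2. If $t<m$, then $a_i^{K-}<t\le b_i^{K-}$ for every $K$. The run also lies in $C(a^{K+},b^{K+})$ whenever the component of $a_i$ is in $K$.

A given component belongs to a fraction $k'/q$ of the sets $K$, and $k'/q\ge k/r$ by Lemma 2. Hence $X_{it}$ appears in at least a fraction $(r+k)/(2r)$ of these $2\binom q{k'}$ constraints, counted with multiplicity. Averaging them gives

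$$\frac{r+k}{2r}\sum_{(i,t)\in C(a,b)}X_{it}\le1\qquad\forall X\in Q.$$

By Lemma 1(c), $\frac{r+k}{2r}X\in P$. ■

### 3.4. Constraints (FB$k$)

For short changeovers, classes are unnecessary and the constraints have a closed form. Let $s=\max_{i,j}\sigma_{ij}$ and $1\le k\le n$. For every set $S$ of $k$ tasks, constraints (FB$k$) are the window constraints of:

1. the forward completions (2) for which the numbers $y_h+\tau_h$ differ by at most $s$;
2. the backward completions (3) for which the numbers $y_h$ differ by at most $s$.

Each constraint is written for $k$ tasks and $k$ time points. Up to translation in time, there are at most $2\binom nk\big((s+1)^k-s^k\big)$ of them.

**Proposition 3:** If $3s\le\min_i\tau_i$, then constraints (FB$k$) alone are a formulation with gap at most $2n/(n+k)$.

**Proof:** Fix a profile $(a,b)$, and let $\mu=\min_i(a_i+\tau_i)$. Since

$$b_j=\min_i(a_i+\tau_i+\sigma_{ij}),\qquad a_i+\tau_i=\max_j(b_j-\sigma_{ij}),$$

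all the numbers $b_j$ and $a_i+\tau_i$ lie in $[\mu,\mu+s]$. For each $S$, constraints (FB$k$) therefore include the forward completion $(a^+,b^+)$ of $(a_h)_{h\in S}$ and the backward completion $(a^-,b^-)$ of $(b_h)_{h\in S}$.

By (1), $b^+\ge b$ and $a^-\le a$. For $h\in S$, we also have $a_h^+\le a_h$ and $b_h^-\ge b_h$. So both completions contain the whole window of every task in $S$. For any task $i$, (2) and (3) give

$$a_i^+\le\mu+2s-\tau_i\le\mu-s\le b_i^-.$$

Thus a run $(i,t)\in C(a,b)$ lies in the forward completion if $t>a_i^+$, and in the backward completion otherwise.

Averaging over both completions and all $S$ gives each variable of $C(a,b)$ a coefficient of at least $(n+k)/(2n)$. Lemma 1(c) yields the gap. Since the gap is less than 2, no binary solution selects two conflicting runs. ■

For $k=1$, the constraints are, for all $i$ and $t$,

$$\sum_j\ \sum_{t'=t-d_{ji}+1}^{t-\max_h(\sigma_{hi}-\sigma_{hj})}X_{jt'}\le1,\tag{4}$$

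$$\sum_j\ \sum_{t'=t+\max_h(d_{ih}-d_{jh})}^{t+d_{ij}-1}X_{jt'}\le1.\tag{5}$$

Under the hypothesis of Proposition 3, family (4) is constraints (SIIT) of Velez et al., and (5) is its mirror image in time. Those authors note that their constraints can be written in either direction. The guarantee here comes from using both directions together.

## 4. Tightness of Formulations

### 4.1. Smallest Formulation with a Given Gap

**Theorem 1:** Suppose Assumptions 1–3 hold, and fix $\rho\ge1$. Let $k$ be the least nonnegative integer with $2r/(r+k)\le\rho$. Then the minimum size of a formulation with gap at most $\rho$ is $\Theta(T^k)$. In particular, $P$ has $\Theta(T^r)$ facets.

Table 1 illustrates the theorem.

**Table 1.** Minimum size when $r=4$.

| Required gap $\rho$ | $\rho\ge2$ | $\frac85\le\rho<2$ | $\frac43\le\rho<\frac85$ | $\frac87\le\rho<\frac43$ | $1\le\rho<\frac87$ |
|---|---|---|---|---|---|
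| Size | $\Theta(1)$ | $\Theta(T)$ | $\Theta(T^2)$ | $\Theta(T^3)$ | $\Theta(T^4)$ |

For the lower bound, we count how many fractional points one inequality can remove, a strategy also used by Kaibel and Weltge (2015) and Faenza and Sanità (2015).

We first *normalize* the inequalities. If $\alpha X\le\beta$ is valid for $H$, then $\beta\ge0$. Since $H$ is closed under deleting runs, $\alpha^+X\le\beta$ is also valid, and it implies the original inequality for $X\ge0$. Every single run is a schedule, so $\alpha^+\le\beta$ coordinatewise. After discarding trivial inequalities and scaling, we may assume that every inequality has the form $\alpha X\le1$ with $0\le\alpha\le1$. This enlarges neither the size nor $Q$.

The next lemma provides profiles with $r$ independent degrees of freedom. It is proved in Appendix 1.

**Lemma 3:** There are distinct tasks $i_1,\dots,i_r$, distinct tasks $j_1,\dots,j_r$, and $\gamma>0$ with the following property. For all large $T$, there are sets $Z_1,\dots,Z_r$, each consisting of $L\ge\gamma T$ consecutive nonnegative integers, such that for every $z\in\prod_cZ_c$ some profile satisfies

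$$a_{i_c}=z_c,\qquad b_{j_c}=z_c+d_{i_cj_c}\qquad\forall c,$$

and $b_j\le T$ for all $j$.

Fix an integer $w$ with $1\le w\le\kappa/2$. Theorem 1 uses only $w=1$; larger values are needed in §4.3. Let $Z_c^w$ consist of every $(2w-1)$th element of $Z_c$, so that it has $L_w=\lceil L/(2w-1)\rceil$ elements. For $x\in Z_c^w$, define the runs

$$u_c(x)=(i_c,\ x+w),\qquad v_c(x)=(j_c,\ x+d_{i_cj_c}+1-w).$$

For $z\in\prod_cZ_c^w$, let $U(z)$ consist of the runs $u_c(z_c)$ and $v_c(z_c)$ for all $c$.

In the profile of Lemma 3, $u_c(z_c)$ is the $w$th run of its window and $v_c(z_c)$ is the $w$th from the end of its window. Windows have at least $\kappa\ge2w$ runs. Hence $U(z)$ is a clique of $2r$ distinct runs, all starting in $\{1,\dots,T\}$. On the other hand, the spacing of $Z_c^w$ gives

$$u_c(x)\prec v_c(x')\qquad\text{for }x<x'\text{ in }Z_c^w.\tag{6}$$

**Lemma 4:** Let $1\le k\le r$ and $k-1<\theta\le r$. Suppose a formulation has size less than

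$$(\theta-k+1)\,L_w^k\Big/\binom rk.$$

Then, for some $z\in\prod_cZ_c^w$ and some $\lambda>1/(r+\theta)$, its relaxation contains the vector equal to $\lambda$ on $U(z)$ and zero elsewhere.

**Proof:** Consider one normalized inequality $\alpha X\le1$, and define

$$\phi_c(x)=\big(\alpha(u_c(x))+\alpha(v_c(x))-1\big)^+\in[0,1].$$

Let $x_1<\dots<x_m$ be the points of $Z_c^w$ where $\phi_c>0$. By (6) and validity, $\alpha(u_c(x_l))+\alpha(v_c(x_{l+1}))\le1$ for $l<m$. The two unpaired terms, $\alpha(v_c(x_1))$ and $\alpha(u_c(x_m))$, are at most 1 each. Therefore

$$\sum_{x\in Z_c^w}\phi_c(x)\le(m-1)+2-m=1.\tag{7}$$

Say that the inequality *blocks* $z$ if its coefficients on $U(z)$ sum to at least $r+\theta$. In that case $\sum_c\phi_c(z_c)\ge\theta$.

For all $p\in[0,1]^r$,

$$\sum_{|K|=k}\ \prod_{c\in K}p_c\ \ge\ \sum_cp_c-k+1.\tag{8}$$

Indeed, both sides are affine in each coordinate, so it suffices to check binary $p$. With $m$ ones, (8) reads $\binom mk\ge m-k+1$.

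Apply (8) with $p_c=\phi_c(z_c)$. The left side is nonnegative for every $z$, and at least $\theta-k+1$ for every blocked $z$. By (7), its sum over all $z$ is at most $\binom rkL_w^{r-k}$. So one inequality blocks at most

$$\binom rkL_w^{r-k}\Big/(\theta-k+1)$$

of the $L_w^r$ choices of $z$. By the size assumption, some $z$ is blocked by no inequality. There are finitely many inequalities and $r+\theta>1$, so any $\lambda$ slightly above $1/(r+\theta)$ satisfies all of them and the bounds. ■

**Proof of Theorem 1:** The upper bound is Proposition 2. For $\rho\ge2$, the lower bound only says that some constraint is needed.

For $\rho<2$, set $w=1$ and $\theta=r(2/\rho-1)$, so that $k=\lceil\theta\rceil$. The vector in Lemma 4 has total weight $2r\lambda>2r/(r+\theta)=\rho$ on a clique, so it lies outside $\rho P$. Hence every formulation with gap at most $\rho$ has size at least

$$(\theta-k+1)(\gamma T)^k\Big/\binom rk.$$

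The facet count is the case $\rho=1$. ■

### 4.2. Comparison with Earlier Formulations

**Corollary 1:** Suppose Assumptions 1–3 hold, $r=n$, and $3\max\bar\sigma_{ij}<\min\bar\tau_i$. For $1\le k<n$, constraints (FB$k$) have size $\Theta(T^k)$ and their gap tends to $2n/(n+k)$. Every fixed smaller gap requires $\Omega(T^{k+1})$ constraints.

**Proof:** For large $T$, the hypothesis of Proposition 3 holds, and (FB$k$) has $O(T^k)$ constraints. The remaining claims follow from Theorem 1. ■

For these data, (4) and (5) together are therefore asymptotically best among all formulations of size $o(T^2)$. The next result shows that the earlier formulations do not reach this bound, even when combined. Names are those of Velez et al. Their constraints (W) are excluded because they do not allow repeated tasks.

**Proposition 4:** Let $n\ge4$, $\tau_i=\tau<T$ for all $i$, and $\sigma_{ij}=s$ for all $i\ne j$, where $1\le s\le\tau/3$. The capacity constraints combined with (K), (SH), (SI), (SII), (SIIT), (SIII) and (P) have gap at least $2-1/(n-1)$. This exceeds $2n/(n+1)$.

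**Proof:** Set $X_{1,1}=1-1/(n-1)$ and $X_{j,1+\tau}=1/(n-1)$ for $j\ge2$, with all other variables zero. The support is a clique of total weight $2-1/(n-1)$.

A packing constraint can be violated only if it contains $X_{1,1}$ and two of the variables $X_{j,1+\tau}$. No capacity constraint does so, since it spans $\tau$ time points. In (4), all tasks other than $i$ share one window of $\tau$ points, which ends before the window of $i$ ends. So a constraint (4) containing $X_{1,1}$ contains at most one $X_{j,1+\tau}$, and (SIIT) holds.

For these data, the left sides of (SI), (SII), (P) and (SH) are partial sums of (4). Constraints (K) and (SIII) follow from (SH) and (SII), respectively (Velez et al., 2017, Propositions 1 and 3). ■

### 4.3. Slowly Varying Profits

The gap in Theorem 1 allows profits that change abruptly between periods. The rank also governs the size when they do not. Call $\pi$ *slowly varying* if $|\pi_{i,t+1}-\pi_{it}|\le1/T$ for all $i$ and $t$. Such profits arise by sampling Lipschitz functions of time, such as tardiness costs, after scaling.

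**Theorem 2:** Suppose Assumptions 1–3 hold, and let $0<\varepsilon\le1$. Consider the formulations whose LP bound exceeds the optimum by at most $\varepsilon$ for every slowly varying profit vector. Their minimum size is

$$\Theta\big(\min\{T,1/\varepsilon\}^r\big),$$

with constants independent of $\varepsilon$.

The proof is in Appendix 2.

## 5. Remarks

### 5.1. Number of Tasks

The constants in Theorem 1 depend on $n$. For a fixed gap below 2, exponential dependence is unavoidable, even on a coarse grid.

**Proposition 5:** Let $n\ge2$, $T>\max_i\tau_i$, and $\sigma_{ij}\ge1$ for all $i\ne j$. Every formulation with gap at most $\rho<2$ has size at least $\exp\big(2n(1/\rho-1/2)^2\big)$.

**Proof:** Let $y=1+\max_i\tau_i$. For each task $i$, choose $(i,y-\tau_i)$ or $(i,y)$ independently and with equal probability. The $n$ chosen runs always form a clique.

The two alternatives for one task form a schedule, so their coefficients in a normalized inequality sum to at most 1. The coefficient sum on the random clique thus has mean at most $n/2$. By Hoeffding's (1963) inequality, it reaches $n/\rho$ with probability at most $\exp(-2n(1/\rho-1/2)^2)$.

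With fewer constraints than claimed, some clique has coefficient sum below $n/\rho$ in every inequality. A weight slightly above $\rho/n$ on each of its runs then gives a point of $Q$ outside $\rho P$. ■

### 5.2. Assumptions

Assumption 2 must be strict. Take three tasks with $\bar\tau_i=1$, $\bar\sigma_{13}=1$ and all other changeovers zero. Let $\eta=4$ and $T=4m$. The triangle inequality holds, with equality for $(1,2,3)$.

For $1\le x\le m$, the runs $(1,x)$, $(2,x+m-1)$ and $(3,x+2m-2)$ form a clique. For $x<x'<x''$, the first run for $x$, the second for $x'$ and the third for $x''$ form a schedule. Grouping terms as in (7) shows that a normalized inequality has total coefficient at most $l+4$ on any $l$ of these cliques. So it has coefficient sum at least $1+\xi$ on at most $4/\xi$ of them, for any $\xi>0$. Formulations of size $o(T)$ therefore have gap at least $3-o(1)$, rather than 2.

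### 5.3. Larger Models

For parallel units with repeatable tasks, the feasible set is the product of the single-unit sets. If each unit satisfies Assumptions 1–3, Theorem 1 holds with $r$ equal to the largest rank among the units. The upper bound follows by combining the single-unit formulations. The lower bound follows by setting the variables of all other units to zero.

Suppose side constraints $GX\le g$ with $g\ge0$ are added, such as run limits or resource limits. If $X\in Q$ satisfies them, then so does $X/\rho\in P$. The LP bound on profit is then within a factor $\rho$ of the bound obtained with the full description of $P$. We do not claim this ratio relative to the integer optimum of the larger model, or when every task must run exactly once.

## 6. Conclusions

For repeatable tasks under Assumptions 1–3, we determined the order of the smallest changeover formulation in the starting variables for every worst-case gap. Constraints written for $k$ time points achieve gap $2r/(r+k)$, and no system of $o(T^{k+1})$ linear inequalities does asymptotically better. The convex hull needs $r$ time points.

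With full rank and short changeovers, (SIIT) together with its mirror image is asymptotically optimal at linear size, and (FB$k$) continues this construction up to the convex hull. These results concern LP bounds and constraint counts. We have not tested their effect on solution times.

## Notation

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Numbers of tasks and periods |
| $\tau_i$, $\sigma_{ij}$, $d_{ij}$ | Processing time, changeover time and their sum, in periods |
| $\kappa$ | Smallest slack in the triangle inequality, in periods |
| $D$, $s$ | Largest $d_{ij}$ and largest $\sigma_{ij}$ |
| $r$ | Tropical rank of the unrounded changeover matrix |
| $H$, $P$, $Q$ | Schedules, their convex hull, and an LP relaxation |
| $C(a,b)$ | Runs in the windows of profile $(a,b)$ |

## Appendix 1: Proof of Lemma 3

By the definition of $r$, we can choose the tasks so that the diagonal is the unique minimum-cost assignment of $(\bar\sigma_{i_cj_{c'}})$. The same then holds for $(\bar d_{i_cj_{c'}})$.

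In the complete digraph on $\{1,\dots,r\}$, give arc $(c,c')$ the length $\bar d_{i_cj_{c'}}-\bar d_{i_{c'}j_{c'}}$. Every directed cycle has positive length, by uniqueness of the assignment. This remains true after a small positive constant is subtracted from every arc. Shortest-path potentials then give $\bar z\in\mathbb R^r$ with

$$\bar z_{c'}+\bar d_{i_{c'}j_{c'}}<\bar z_c+\bar d_{i_cj_{c'}}\qquad\forall c\ne c'.$$

By Assumption 3, we may add a constant to $\bar z$ so that $0<\min_c\bar z_c<\eta-\max_{i,j}\bar d_{ij}$.

All these inequalities hold with a fixed positive margin on a small cube around $\bar z$. Also, $|d_{ij}-\bar d_{ij}/\delta|<2$. Hence, for large $T$, every integer $z$ such that $\delta z$ lies in the cube satisfies

$$z_{c'}+d_{i_{c'}j_{c'}}\le z_c+d_{i_cj_{c'}}\quad\forall c,c',\qquad 0\le\min_cz_c\le T-D.\tag{9}$$

These vectors contain a product of sets $Z_c$ as required.

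For such a $z$, take the forward completion with $S=\{i_1,\dots,i_r\}$ and $y_{i_c}=z_c$. By (9), it has $b_{j_c}=z_c+d_{i_cj_c}$ for all $c$, and $b_j\le T$ for all $j$. Finally, $z_c\ge a_{i_c}\ge b_{j_c}-d_{i_cj_c}=z_c$. ■

## Appendix 2: Proof of Theorem 2

**Lower bound.** Let $w=\lfloor4r\varepsilon T\rfloor+1$. If $w>\kappa/2$, then $1/\varepsilon=O(1)$ and the bound is trivial. Otherwise, apply Lemma 4 with $k=r$ and $\theta=r-\frac12$.

If the size is less than $L_w^r/2$, then $Q$ contains a vector with weight $\lambda>1/(2r-\frac12)$ on some $U(z)$. Let $(a,b)$ be the profile for $z$ from Lemma 3, and define

$$\pi_{it}=\frac1T\big(\min\{t-a_i,\ b_i+1-t,\ w\}\big)^+.$$

This profit is slowly varying and vanishes outside the clique $C(a,b)$. The integer optimum is therefore at most $w/T$. The profit equals $w/T$ on all of $U(z)$, so the LP bound is at least

$$2r\lambda\,\frac wT>\Big(1+\frac1{4r}\Big)\frac wT>\frac wT+\varepsilon.$$

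Thus the size must be at least $L_w^r/2$. Since $L_w\ge\gamma T/(2w)=\Omega(\min\{T,1/\varepsilon\})$, the lower bound follows.

**Upper bound.** Let $R=\lceil T/\kappa\rceil=O(1)$ and

$$w=\min\big\{\kappa,\ \max\{1,\lfloor\varepsilon T/R^2\rfloor\}\big\}.$$

Then $T/w=O(\min\{T,1/\varepsilon\})$.

*Construction.* Partition $\{1,\dots,T\}$ into blocks. Start a new block at every $t\equiv1\pmod w$. Also start one at every point equal to 1 plus a sum of at most $R$ entries of $(d_{ij})$, with repetition allowed. There are $O(1)$ points of the second kind.

A *cell* is a set $\{i\}\times B$, where $B$ is a block. For each relevant profile, require the variables in the cells wholly contained in $C(a,b)$ to sum to at most 1. Add (AGG) to obtain a formulation.

*Size.* There are $O(1)$ equality graphs. Fix one, and choose a node $a_{i_c}$ in each of its components. By Lemma 2, the values $\lfloor a_{i_c}/w\rfloor$ can be chosen in $O((T/w)^r)$ ways. They locate every coordinate within an interval of $w$ integers, which meets $O(1)$ blocks. The constraint depends only on the blocks containing the points $a_i$ and $b_i+1$, where each side of the horizon counts as one extra block. So there are $O((T/w)^r)$ distinct constraints.

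*LP bound.* Say that $\{i\}\times B$ precedes $\{j\}\times B'$ if $\max B'\ge\min B+d_{ij}$, that is, if some run of the first cell precedes some run of the second. Since $w\le\kappa$, this relation is irreflexive. It is also transitive: if $\{h\}\times B$ precedes $\{i\}\times B'$, which precedes $\{j\}\times B''$, then

$$\max B''\ge\min B+d_{hi}+d_{ij}-(w-1)\ge\min B+d_{hj}.$$

The union of an antichain of cells is a clique, so by Lemma 1(b) it lies in some $C(a,b)$. Hence the cell totals of any $X\in Q$ satisfy all antichain inequalities of this order. By the classical fact in §3.1, they are a convex combination of chains of cells. So some chain of cells $\{h_l\}\times B_l$, $l=1,\dots,m$, satisfies

$$\pi X\le\sum_{l=1}^m\max_{t\in B_l}\pi_{h_l,t}.\tag{10}$$

*Rounding.* Let $E_1=1$ and $E_{l+1}=E_l+d_{h_lh_{l+1}}$. We show by induction that $l\le R$ and $E_l\le\min B_l$. If this holds for $l<m$, then

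$$1+l\kappa\le E_{l+1}\le\max B_{l+1}\le T.$$

Thus $l+1\le R$ and $E_{l+1}$ starts a block, which gives $E_{l+1}\le\min B_{l+1}$.

Now set

$$t_l=\max\{E_l,\ \min B_l-(m-l)(w-1)\}.$$

Both terms of the maximum increase by at least $d_{h_lh_{l+1}}$ from $l$ to $l+1$, and $1\le t_l\le\min B_l$. So the runs $(h_l,t_l)$ form a schedule. Each $t_l$ is within $R(w-1)$ of every point of $B_l$. The profit of this schedule is therefore below the right side of (10) by at most $R^2(w-1)/T\le\varepsilon$. ■
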